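# A One-Identity Proof of Stationarity for Distortion Learning in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distortion learning protects a client's update in federated learning by adding a perturbation that is trained to do little harm to the model. Zhang et al. train it by projected SGD on a nonconvex annulus. Their main theorem gives four stationarity bounds, two for inexact gradients and two for exact ones. Existing proofs of such bounds first control the step length through a weighted Young inequality, then convert steps into normal-cone residuals, and treat exact gradients separately. We instead track one vector, the scaled step minus the gradient error. One identity and one telescoping sum bound this vector, and the triangle inequality gives all four statements. The proof needs no tuned weight and no case distinction, holds on any closed set, and improves the inexact-gradient bounds. A similar calculation shortens the proof of the companion theorem on perturbed FedSGD.

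## 1 Introduction

In federated learning, clients share model updates in place of data. Since an update can still reveal the data behind it, a client may distort it before release. Zhang, Li, Li, Chen, Xia and Yang [1] propose to learn this distortion. A privacy budget bounds its norm from below, a cap bounds it from above, and projected SGD searches the resulting annulus for a distortion with small loss.

The annulus is nonconvex and the gradients may be biased, so the natural guarantee is approximate stationarity. The main theorem of [1], their Theorem 5.1, bounds both the average squared step and the average squared distance of the negative gradient from the normal cone. Its proof is elementary, but it separates the gradient error from the step twice, once for each quantity. Both separations lose a factor even when the error is zero, so the exact-gradient constants require a second pass.

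Our observation is that the error should stay attached to the step. Write $R_m$ for the step divided by the learning rate $\gamma$, $e_m$ for the gradient error, and $L$ for the smoothness constant. The hypotheses bound the vector

$$
v_m=(1-L\gamma)R_m-e_m
$$

directly, and both stationarity measures can be read off from it.

**Our Contributions.**

- We prove the main theorem of [1] at full strength from a single identity (Theorem 5.1 and Appendix B). The weighted Young inequality, the splitting of the squared normal-cone residual, and the second pass all disappear.
- The shorter proof gives stronger bounds. As $M\to\infty$ and then $L\gamma\to0$, the bound on squared stationarity after $M$ steps tends to $\nu^2$ instead of $10\nu^2$, where $\nu^2$ bounds the mean-square gradient error. The step bound is the exact worst case over closed sets (Section 6).
- We prove the convergence theorem of [1] for the global model in one chain of inequalities. This doubles the range of learning rates and more than halves the distortion term (Theorem 5.2 and Appendix C).

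## 2 Related Work

**Projected Gradient Methods on Nonconvex Sets.** The standard scheme pairs a sufficient-decrease estimate with a bound on a subgradient in terms of the step, as in Attouch, Bolte and Svaiter [2]. It rests on two classical facts. The projection is no farther from the trial point than the previous iterate is, and the projection residual is a normal vector. See Olikier and Waldspurger [3, Section 2] and Rockafellar and Wets [4, Example 6.16]. Our proof uses the same two facts, as does that of [1].

**Inexact and Stochastic Gradients.** Xu, Jin and Yang [5, Theorems 1 and 2] give rates for nonconvex regularizers, including indicators of closed sets. They analyze exact and stochastic gradients separately, the latter for $\gamma<1/(2L)$. The shortest earlier arguments we know for the whole range $\gamma<1/L$ are those of [1] and of Gao, Rodomanov and Stich [6, Lemmas 2 and 4], who treat a differentiable or convex composite term. Both apply Young's inequality with the same weight and then split a squared residual. For a convex composite term, Nabou, Glineur and Necoara [7] leave the weight free and optimize it afterwards.

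**Positioning of This Work.** Completing a square is a familiar device in this area. It underlies the unconstrained descent lemmas of Ajalloeian and Stich [8] and Li et al. [9], and our Appendix C adapts their calculation. The closest precedent for Appendix B is the proof of [5, Theorem 2]. It completes a square around the stationarity residual, but still needs a separate step bound from Young's inequality. Mei [10] gains sharpness by retaining the orientation of a shared residual, for convex smooth terms and relative errors. What we add is the choice of $v_m$, for which completing the square leaves no step term to estimate.

## 3 Preliminaries

Norms on $\mathbb R^d$ are Euclidean. For a nonempty closed set $\mathcal A$, let $\operatorname{Proj}_{\mathcal A}(z)$ be the set of points of $\mathcal A$ nearest to $z$.

**Normal Vectors.** A vector $n$ is a regular normal to $\mathcal A$ at $y\in\mathcal A$ if $\langle n,w-y\rangle\le o(\|w-y\|)$ as $w\to y$ in $\mathcal A$. The limiting normal cone $N_{\mathcal A}(y)$ consists of the limits of regular normals at points tending to $y$. In particular, it contains the regular normals at $y$.

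If $y\in\operatorname{Proj}_{\mathcal A}(z)$, expanding $\|z-y\|^2\le\|z-w\|^2$ gives $2\langle z-y,w-y\rangle\le\|w-y\|^2$ for all $w\in\mathcal A$. Hence

$$
(z-y)/\gamma\in N_{\mathcal A}(y)\qquad\text{for every }\gamma>0. \tag{1}
$$

**Averages.** For random vectors or scalars $X=(X_1,\dots,X_M)$, put

$$
\|X\|_{\mathrm{av}}=\Big(\frac1M\sum_{m=1}^M\mathbb E\|X_m\|^2\Big)^{1/2}.
$$

This is the $L^2$ norm of $X_m$ at an independent, uniformly random index, so it obeys the triangle inequality.

## 4 The Framework

**Training.** In round $t$ of the scheme of [1], each client takes a local gradient step with learning rate $\eta$ and adds a distortion. The server's weighted average is

$$
W_t=W_{t-1}-\eta g_t+\Delta_t, \tag{2}
$$

where $g_t$ is the aggregate stochastic gradient of the global objective $F$, and $\Delta_t$ is the aggregate distortion.

**The Optimization Problem.** Fix a round, a client and a mini-batch. Let $\widehat{\mathcal L}$ be the mini-batch loss and $\breve W$ the undistorted local model. The client seeks to minimize

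$$
\phi(\alpha)=\widehat{\mathcal L}(\breve W+\alpha)-\widehat{\mathcal L}(\breve W)-\lambda\|\alpha\|
\quad\text{over}\quad
\mathcal A=\{\alpha:l\le\|\alpha\|\le u\},
$$

where $\lambda\ge0$ and $0<l<u<\infty$. The particular forms of $\phi$ and $\mathcal A$ play no role below. We write $L,\gamma,\nu$ for the quantities called $L_\alpha,\gamma_t,\nu_\alpha$ in [1].

## 5 Algorithm and Stationarity Guarantees

### 5.1 The Algorithm

Starting from a possibly random $\alpha_1\in\mathcal A$, the learner obtains gradient estimates $G_m$ and makes measurable choices

$$
\alpha_{m+1}\in\operatorname{Proj}_{\mathcal A}(\alpha_m-\gamma G_m),\qquad m=1,\dots,M. \tag{3}
$$

On the annulus, this projection is a radial rescaling. Table 1 lists the quantities used to describe a run.

*Table 1: Notation.*

| Notation | Definition | Meaning |
|---|---|---|
| $R_m$ | $(\alpha_m-\alpha_{m+1})/\gamma$ | projected-step residual |
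| $\mathfrak s_m$ | $\operatorname{dist}\big(0,\nabla\phi(\alpha_{m+1})+N_{\mathcal A}(\alpha_{m+1})\big)$ | stationarity of $\alpha_{m+1}$ |
| $e_m$ | $G_m-\nabla\phi(\alpha_m)$ | gradient error |
| $\Delta_\phi$ | $\mathbb E[\phi(\alpha_1)]-\inf_{\mathcal A}\phi$ | initial gap |
| $\theta$ | $1-L\gamma$ | step-size margin |

### 5.2 Main Results

**Assumption 5.1 (Distortion subproblem).** The set $\mathcal A$ is nonempty and closed, $\phi$ is differentiable at its points, and $\Delta_\phi<\infty$. For some $L>0$ and all $x,y\in\mathcal A$,

$$
\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac L2\|y-x\|^2, \tag{4}
$$

$$
\|\nabla\phi(y)-\nabla\phi(x)\|\le L\|y-x\|. \tag{5}
$$

The errors, which may be biased, satisfy $\|e\|_{\mathrm{av}}\le\nu$.

The corresponding assumption of [1] implies this one. There, $\phi$ is bounded on the compact annulus, and each $\|e_m\|^2$ has conditional expectation at most $\nu^2$.

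**Assumption 5.2 (Global training).** The function $F$ is bounded below and has an $L_F$-Lipschitz gradient. The point $W_0$ is deterministic, and $(W_t,g_t,\Delta_t)$ is adapted to a filtration $(\mathcal F_t)$, with

$$
\mathbb E[g_t\mid\mathcal F_{t-1}]=\nabla F(W_{t-1}),\qquad
\mathbb E\|g_t-\nabla F(W_{t-1})\|^2\le\sigma_g^2,\qquad
\mathbb E\|\Delta_t\|^2<\infty.
$$

The first theorem concerns the inner iteration.

**Theorem 5.1.** *Under Assumption 5.1, run (3) with $M\ge1$ and $0<\gamma<1/L$. Define*

$$
B=\sqrt{\nu^2+\frac{2\theta\Delta_\phi}{\gamma M}},\qquad r=\frac{B+\nu}{\theta}.
$$

*Then*

$$
\|R\|_{\mathrm{av}}\le r,\qquad \|\mathfrak s\|_{\mathrm{av}}\le(1+L\gamma)r-\nu. \tag{6}
$$

*In particular,*

$$
\|R\|_{\mathrm{av}}^2\le\mathcal E_M:=\frac{4\Delta_\phi}{\gamma(1-L\gamma)M}+\frac{4\nu^2}{(1-L\gamma)^2},
\qquad
\|\mathfrak s\|_{\mathrm{av}}^2\le(1+L\gamma)^2\mathcal E_M, \tag{7}
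$$

*and if $G_m=\nabla\phi(\alpha_m)$ for all $m$, then*

$$
\|R\|_{\mathrm{av}}^2\le\frac{2\Delta_\phi}{\gamma(1-L\gamma)M},
\qquad
\|\mathfrak s\|_{\mathrm{av}}^2\le\frac{2(1+L\gamma)^2\Delta_\phi}{\gamma(1-L\gamma)M}. \tag{8}
$$

Inequalities (7) and (8) contain all of [1, Theorem 5.1]. Three of the four bounds are identical to those of [1]. The second bound in (7) replaces their larger $2(1+L\gamma)^2\mathcal E_M+2\nu^2$.

The second theorem concerns the global model.

**Theorem 5.2.** *Under Assumption 5.2, run (2) with $0<\eta\le1/(2L_F)$. Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(W_{t-1})\|^2
\le\frac{2\big(F(W_0)-\mathbb E F(W_T)\big)}{\eta T}
+2L_F\eta\sigma_g^2
+\frac1{\eta^2T}\sum_{t=1}^T\mathbb E\|\Delta_t\|^2. \tag{9}
$$

*If $\mathbb E\|\Delta_t\|^2\le\rho^2$ for all $t$, the limit superior of the left side is at most $2L_F\eta\sigma_g^2+\rho^2/\eta^2$.*

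This implies [1, Theorem 5.2], which requires $\eta\le1/(4L_F)$ and has $2/\eta^2+2L_F/\eta$ in place of $1/\eta^2$.

## 6 Examples

Two examples show that the short proof loses nothing in the step bound. Neither is used in the proofs.

**Example 6.1 (The error term on the annulus).** Take $\phi(\alpha)=\frac L2\|\alpha\|^2$ and $\|\alpha_1\|=l$, so that $\Delta_\phi=0$ and $r=2\nu/\theta$. Let $G_m=(1+\varepsilon)\alpha_m/\gamma$ with $0<\varepsilon<1$. The trial point $-\varepsilon\alpha_m$ projects to $-\alpha_m$, and every error has norm $\nu=(\theta+\varepsilon)l/\gamma$. Thus

$$
\|R_m\|=\frac{2l}{\gamma}=\frac{\theta}{\theta+\varepsilon}\,r
$$

at every step, and the ratio to $r$ tends to $1$ as $\varepsilon\to0$.

**Example 6.2 (Equality on a closed set).** Prescribe $M$, $L$, $0<\gamma<1/L$, and $\nu,\Delta_\phi\ge0$, not both zero. The resulting $r>0$ satisfies $M\gamma r(\theta r/2-\nu)=\Delta_\phi$. On the real line, take

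$$
\mathcal A=\{0,\gamma r,\dots,M\gamma r\},\qquad
\phi(\alpha)=\Big(\frac{\theta r}2-\nu\Big)\alpha+\frac{L\gamma^2r^2}{4\pi}\sin\frac{2\pi\alpha}{\gamma r}.
$$

On $\mathcal A$ the derivative is the constant $r/2-\nu$, so (5) holds. Condition (4) reduces to $\gamma r(x-y)\le(x-y)^2$, which also holds on $\mathcal A$. The starting point $\alpha_1=M\gamma r$ has the prescribed gap.

With $G_m=r/2$, every error equals $\nu$, and every trial point lies midway between $\alpha_m$ and its left neighbor. Breaking ties to the left gives $R_m=r$ for all $m$.

## Appendix A. Scope and Limitations

The earlier proofs are already short, and ours starts from the same smoothness and nearest-point facts. The simplification lies in the estimates that follow those facts, as Table 2 records.

*Table 2: Steps needed for the four bounds.*

| Step | Proof in [1] | Appendix B |
|---|---|---|
| Young's inequality with a tuned weight | once | not used |
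| Telescoping sum | twice | once |
| Passage to the normal-cone bound | twice | once |
| $(a+b)^2\le2a^2+2b^2$ | inside the residual estimate | only to round (6) up to (7) |
| Exact gradients | return to the one-step inequality | set $\nu=0$ |

As in [1], the guarantees concern trajectory averages and require a Euclidean projection. We do not claim that the bound on $\mathfrak s$ is optimal. The convex corollary and the privacy-leakage lemma of [1] are independent of its main theorem, and we do not revisit them.

## Appendix B. Analysis for Theorem 5.1

*Proof.* Let $v_m=\theta R_m-e_m$. Then

$$
\frac{\|v_m\|^2-\|e_m\|^2}{\theta}
=\Big[\|R_m-G_m\|^2-\|G_m\|^2\Big]
+\Big[2\langle\nabla\phi(\alpha_m),R_m\rangle-L\gamma\|R_m\|^2\Big],
$$

since both sides expand to $\theta\|R_m\|^2-2\langle e_m,R_m\rangle$.

The trial point $\alpha_m-\gamma G_m$ equals $\alpha_{m+1}+\gamma(R_m-G_m)$. It is at least as close to $\alpha_{m+1}$ as to $\alpha_m$, so the first bracket is at most $0$. By (4), the second is at most $2\big(\phi(\alpha_m)-\phi(\alpha_{m+1})\big)/\gamma$. Sum over $m$, use $\phi(\alpha_{M+1})\ge\inf_{\mathcal A}\phi$, and take expectations to get

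$$
\|v\|_{\mathrm{av}}^2\le\nu^2+\frac{2\theta\Delta_\phi}{\gamma M}=B^2.
$$

By (1), $R_m-G_m\in N_{\mathcal A}(\alpha_{m+1})$. Using this normal vector and then (5),

$$
\mathfrak s_m\le\big\|v_m+L\gamma R_m+\nabla\phi(\alpha_{m+1})-\nabla\phi(\alpha_m)\big\|
\le\|v_m\|+2L\gamma\|R_m\|.
$$

Since $\theta R=v+e$, the triangle inequality now gives

$$
\|R\|_{\mathrm{av}}\le\frac{B+\nu}{\theta}=r,\qquad
\|\mathfrak s\|_{\mathrm{av}}\le B+2L\gamma r=(1+L\gamma)r-\nu.
$$

This is (6). It implies (7) because $r^2\le2(B^2+\nu^2)/\theta^2=\mathcal E_M$, and at $\nu=0$ it is (8). ∎

## Appendix C. Analysis for Theorem 5.2

The calculation completes a square as in [8, 9], while allowing the distortion to depend on the current gradient noise.

*Proof.* Put $q_t=\nabla F(W_{t-1})$, $\xi_t=g_t-q_t$ and $p_t=q_t-\Delta_t/\eta$, so that $W_{t-1}-W_t=\eta(p_t+\xi_t)$. Since $\nabla F$ is Lipschitz, induction on $t$ shows that these vectors and $W_t$ are square-integrable. It follows that $F(W_t)$ is integrable.

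A function with an $L_F$-Lipschitz gradient on $\mathbb R^d$ satisfies (4) with constant $L_F$. Together with $\|p_t+\xi_t\|^2\le2\|p_t\|^2+2\|\xi_t\|^2$ and $2L_F\eta\le1$, this gives

$$
\begin{aligned}
\frac2\eta\big(F(W_{t-1})-F(W_t)\big)
&\ge2\langle q_t,p_t+\xi_t\rangle-L_F\eta\|p_t+\xi_t\|^2\\
&\ge2\langle q_t,p_t\rangle-\|p_t\|^2+2\langle q_t,\xi_t\rangle-2L_F\eta\|\xi_t\|^2\\
&=\|q_t\|^2-\frac{\|\Delta_t\|^2}{\eta^2}+2\langle q_t,\xi_t\rangle-2L_F\eta\|\xi_t\|^2.
\end{aligned}
$$

Conditioning on $\mathcal F_{t-1}$ gives $\mathbb E\langle q_t,\xi_t\rangle=0$, and $\mathbb E\|\xi_t\|^2\le\sigma_g^2$ by assumption. Taking expectations and averaging over $t$ proves (9). The limit statement follows because $F$ is bounded below. ∎
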